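# SDQ: A Quarter Bit per Doubling Is the Threshold for Best-Arm Identification Over Bit-Constrained Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study best-arm identification when each arm is observed by its own agent, which sends $B$ bits to a central learner whenever its sample count has grown by a factor $\alpha$. The ICQ scheme of Faizal, Girish, Hanawal and Karamchandani has order-optimal sample complexity when $\alpha<4^B$. We ask whether this condition is necessary, and show that order-optimality is possible if and only if $\alpha<16^B$. Our scheme, Shared-Digit Quantization (SDQ), lets competing agents divide the digits of their nearly equal estimates among themselves. We also determine the cost of violating the condition. For two arms with gap $\Delta$ and $\alpha>16^B$, the best exponent of $1/\Delta$ in the expected sample complexity is $\log\alpha/\log 4^B$. At $\alpha=16^B$, the best bound is $\Delta^{-2}\log^{5+o(1)}(1/\Delta)$.

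## 1 Introduction

In fixed-confidence *best-arm identification*, a learner samples $K$ unknown distributions, or arms, until it can name the one with the largest mean with error probability at most $\delta$. Faizal et al. [1] study a distributed version. Each arm belongs to a separate agent, the uplinks carry $B$ bits per message, and the downlink is unrestricted. Messages are exponentially sparse: an agent sends its $i$th message after $\alpha^i$ samples. Their algorithm ICQ-SE matches unquantized Successive Elimination (SE) up to a constant factor, provided that $\alpha<4^B$.

**Motivation.** This condition looks unavoidable. A confidence interval shrinks by a factor $\sqrt\alpha$ per round, while $B$ bits refine an interval by a factor $2^B$. To keep up with its own estimate, an agent needs half a bit per doubling of its sample count.

The learner, however, need not track each estimate separately. Two arms stay in contention only while their estimates nearly agree, so under ICQ their agents spend most of their bits describing the same number. It is natural to ask how slow the links can really be, and what is lost when they are slower still.

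**Contributions.** We show that the threshold is a quarter of a bit per doubling.

1. If $\alpha<16^B$, our algorithm SDQ-SE is order-optimal for every $K$. With one-bit messages this allows $\alpha\le15$, compared with $\alpha\le3$ in [1].
2. If $\alpha\ge16^B$, no algorithm is order-optimal. If agents encode their arms separately, as in ICQ, this already happens for $\alpha>4^B$.
3. If $\alpha>16^B$, the optimal exponent of $1/\Delta$ for two arms is $\log\alpha/\log4^B$.
4. If $\alpha=16^B$, an expected sample complexity of $O(\Delta^{-2}\log^\kappa(2/\Delta))$ for two arms is achievable for every $\kappa>5$ and for no $\kappa<5$.

## 2 Related work

SE is due to [2]. Without communication constraints, order $\sum_j\Delta_j^{-2}\log(1/\delta)$ samples are necessary [3], and unknown gaps cost an iterated logarithm [4]. Quantizers that preserve order-optimal regret are given in [5, 6], and [7] shows that order $d\log T$ bits are needed for optimal regret over horizon $T$ in distributed $d$-dimensional linear bandits. Best-arm identification with one bit *per sample* is studied in [8, 9]. Sharp logarithmic bit budgets for a scheduling problem with known distributions appear in [10].

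Our work is closest to [1], from which we take the model and the idea of inflating a decoded interval before quantizing again. The condition $\alpha<4^B$ resembles the data-rate theorem of control [11]. To our knowledge, neither its necessity nor the behaviour at a critical rate has been studied for this problem.

Several of our tools have precedents. That two players can test equality by each sending half of the digits is folklore in communication complexity, where the rectangle property of transcripts is also standard [12]. Cai and Wei [13] distribute the Gray-code digits of a mean among machines that are known to sample the *same* distribution. Our agents' means differ at an unknown scale, and detecting this promptly is the main difficulty. Bounding the sensitivity of a message through the score function follows [14].

## 3 Problem setup

**The distributed bandit.** Agent $j\in[K]$ observes i.i.d. rewards in $[0,1]$ with mean $\mu_j$, independently of the other agents. In upper bounds, arm 1 denotes the unique best arm and $\Delta_j=\mu_1-\mu_j$. For two arms we write $\Delta$ for the gap.

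**The communication model.** Fix integers $B\ge1$ and $\alpha\ge2$. In round $i=1,2,\dots$, every active agent brings its sample count to $\alpha^i$. The active agents then simultaneously send exactly $B$ bits each. The learner either stops and names an arm, or broadcasts an arbitrary message and continues with a nonempty subset of the active agents. Shared and private randomness are allowed.

An algorithm is *separable* if the messages of each active agent depend only on its own rewards and on the random coins. ICQ-SE is separable.

**Performance metrics.** Let $T$ be the stopping round and $\tau\ge\alpha^T$ the total number of samples. For $\delta\in(0,1/4]$, an algorithm is *$\delta$-sound* if on every instance it stops with a wrong answer with probability at most $\delta$.

A family of $\delta$-sound algorithms, one for each $K$ and $\delta$, is *order-optimal* if it meets the SE guarantee: with probability at least $1-\delta$,
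$$\tau\le C_K\sum_{j\ne1}\Delta_j^{-2}\log\frac{K}{\delta\Delta_j},$$
where $C_K$ depends neither on $\delta$ nor on the instance. Theorem 3 makes our dependence on $K$ precise.

**Objective.** We seek the best sample complexity for each pair $(\alpha,B)$. Throughout,
$$b=2^B,\qquad m=4^B,\qquad \rho=\frac{\log\alpha}{\log m},$$
so that $\alpha<16^B$ means $\rho<2$. Constants $c,C>0$ may change between occurrences. They depend only on $\alpha$, $B$ and the parameters $\gamma,\varepsilon$ below.

## 4 Proposed quantization scheme and algorithms

Both algorithms proceed in stages $s=1,2,\dots$. Stage $s$ uses the empirical mean $\hat\mu_{j,s}$ of the *first* $n_s$ rewards of arm $j$. It begins in the first free round $i$ with $\alpha^i\ge n_s$. Messages sent while waiting are ignored.

**Quantization scheme.** Fix $\ell\ge3$, and let $Q=b^\ell$ and $N=Q^2$. Suppose each active agent holds an integer $z_j=Qu_j+v_j$ with $0\le u_j,v_j<Q$. The agents are coloured red and blue, with both colours present. The learner wants $z^*=\max_jz_j$ and the *survivor set* $\{j:z_j\ge z^*-1\}$. SDQ finds them as follows.

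- **(a)** Red agents send $u_j$ and blue agents send $v_j$, in $\ell$ rounds. The learner broadcasts the largest red digit $u^\circ$.
- **(b)** Blue agents send $u_j-u^\circ$ clipped to $[-2,2]$, in 3 rounds. If the largest reply is $\pm2$, go to (d). Otherwise the learner knows the largest blue value $z^\circ$ and broadcasts it.
- **(c)** All agents send $z_j-z^\circ$ clipped to $[-2,2]$, in 3 rounds. If no reply equals 2, finish.
- **(d)** All agents send their other digit, in $\ell$ rounds.

**Details of the algorithm.** SDQ-SE maintains one window $[\theta_s,\theta_s+Nh_s]$ common to all agents. Set
$$h_s=\tfrac13(5/N)^s,\qquad n_s=\lceil2h_s^{-2}\log(4Ks^2/\delta)\rceil .$$
A colouring is *balanced* if the sizes of its two classes differ by at most one.

> **Algorithm 1: SDQ-SE.** Let $S_0=[K]$ and $\theta_1=-1/3$. Choose a uniformly random balanced colouring. In stage $s$:
>
> 1. Each $j\in S_{s-1}$ computes $z_j=\lfloor(\hat\mu_{j,s}-\theta_s)/h_s\rfloor$, clipped to $\{0,\dots,N-1\}$.
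> 2. Run SDQ to obtain $z^*$ and the survivor set $S_s$. Deactivate the other agents.
> 3. If $|S_s|=1$ or $z^*\notin[2,N-2]$, stop and return an element of $S_s$.
> 4. Set $\theta_{s+1}=\theta_s+(z^*-2)h_s$. If $S_s$ is monochromatic, give it a new balanced colouring.

**The critical rate.** When $\alpha=16^B$, there is no room for steps (b) and (c) in every stage. For two arms, we instead let the agents check the decoded value themselves and signal disagreement by a run of zeros. Fix $\varepsilon\in(0,1]$ and set
$$\eta_s=\frac{s^{-1-\varepsilon}}{7m},\qquad h_1=\frac1m,\qquad h_{s+1}=\frac{(1+4\eta_s)h_s}{m},\qquad e_s=\frac{\eta_sh_s}{4},$$
$$n_s=\Big\lceil\frac{\log(8s^2/\delta)}{2e_s^2}\Big\rceil,\qquad L_s=1+\lceil(1+\varepsilon)\log_bs\rceil .$$
The window of stage $s$ consists of $m$ closed cells of width $h_s$, numbered from left to right. The first window is $[0,1]$. Cell $z=bu+w$, with $0\le u,w<b$, has *Gray digits* $(u,v)$, where $v=w$ for even $u$ and $v=b-1-w$ for odd $u$.

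> **Algorithm 2: SDQ-Gray.** In stage $s$:
>
> 1. Agent $j$ finds a cell $z_j$ nearest to $\hat\mu_{j,s}$. Agent 1 takes the digit $u$ of $z_1$, and agent 2 takes the digit $v$ of $z_2$.
> 2. In one round, each agent sends its digit plus a pad, modulo $b$. The pads are independent, uniform and known to the learner. An *alarmed* agent sends 0 instead.
> 3. The learner subtracts the pads and broadcasts the cell $Z_s$ with the resulting Gray digits. The next window is $Z_s$ enlarged by $2\eta_sh_s$ on each side.
> 4. Agent $j$ becomes permanently alarmed if $\operatorname{dist}(\hat\mu_{j,s},Z_s)>\eta_sh_s$, or if $s>1$ and $|\hat\mu_{j,s}-\hat\mu_{j,s-1}|>2e_{s-1}$.
> 5. On each link, count the trailing zeros among the step-2 symbols sent since the last poll. If the two counts sum to at least $L_s$, spend one round *polling* the agents for alarms.
> 6. If a poll finds an alarm, ask each alarmed agent how many stages ago its alarm began. This gives the first alarm stage $\sigma$. Collect $z_1,z_2$ from stage $\sigma$ and return an arm with the larger value.

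## 5 Analysis

All proofs are in the Appendix. We first show that the expensive step (d) is rarely needed.

**Lemma 1.** *SDQ always determines $z^*$ and the survivor set. It takes at most $\ell+6$ rounds if the survivor set contains both colours, and at most $2\ell+6$ rounds otherwise.*

**Lemma 2.** *In SDQ-SE, let $R\le K$ be the size of the first monochromatic survivor set, with $R=1$ if there is none. Then $\mathbb P(R\ge r\mid\text{rewards})\le2(2/3)^r$, and at most $2+\log_2R$ stages have a monochromatic survivor set.*

Thus almost every stage shrinks the window by a factor $m^\ell/5$ in $\ell+6$ rounds. For large $\ell$, this approaches twice the rate of a single link.

**Theorem 3.** *Let $\gamma\ge2$ and $\gamma>\rho$, and put*
$$H_\gamma=\sum_{j\ne1}\Delta_j^{-\gamma}\log\Big(\frac K\delta\log\frac4{\Delta_j}\Big).$$
*For a suitable $\ell=\ell(\alpha,B,\gamma)$, SDQ-SE is $\delta$-sound. On an event of probability at least $1-\delta$ determined by the rewards, it returns the best arm with $\tau\le CR^CH_\gamma$, and hence $\mathbb E[\tau\mid\text{rewards}]\le CH_\gamma$. For $K=2$, also $\mathbb E\tau\le CH_\gamma$.*

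If $\alpha<16^B$ we may take $\gamma=2$. At $\alpha=16^B$, the second algorithm applies.

**Theorem 4.** *Let $K=2$ and $\alpha=16^B$. SDQ-Gray is $\delta$-sound, and*
$$\mathbb E\tau\le C\,\Delta^{-2}\log^{5+7\varepsilon}(2/\Delta)\,\log(1/\delta).$$

For the lower bounds, let $\mathbb P_{x,y}$ refer to two Bernoulli arms with means $\frac14+\frac x2$ and $\frac14+\frac y2$, where $x,y\in[0,1]$. Integrals are over $[0,1]$ unless restricted.

**Lemma 5.** *Every $\frac14$-sound algorithm satisfies $\mathbb P_{x,x}(T>i)\ge\frac12$ for all $x$ and $i$, and*
$$\iint\mathbb P_{x,y}(T>i)\,dx\,dy\ge\tfrac14m^{-i}.$$
*For separable algorithms, the right side improves to $\frac14b^{-i}$.*

At the critical rate, this count of transcripts shows no growing loss. The next lemma, our main technical result, finds it.

**Lemma 6.** *Let $\alpha=16^B$ and let $n$ be sufficiently large in terms of $B$. Suppose a $\frac14$-sound algorithm satisfies*
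$$\mathbb P_{x,y}(T>i)\le\frac{F}{(x-y)^2\alpha^i}\qquad\text{for all }x\ne y,\ 0\le i\le n.\tag{1}$$
*Then $F\ge c\,n^5/\log^{17}n$.*

**Theorem 7.** *Consider a $\frac14$-sound algorithm, and bounds that hold uniformly over these Bernoulli instances.*

1. *If $\mathbb E\tau=O(\Delta^{-\gamma})$ with $\gamma\ge2$, then $\gamma\ge\rho$. If the algorithm is separable, then $\gamma\ge2\rho$.*
2. *If $\alpha=16^B$ and $\mathbb E\tau=O(\Delta^{-2}\log^\kappa(2/\Delta))$, then $\kappa\ge5$.*

By Theorems 3 and 4, the exponents $\rho$ (for $\alpha>16^B$) and $5$ are sharp. The threshold also holds for high-probability guarantees.

**Theorem 8.** *An order-optimal family exists if and only if $\alpha<16^B$. No separable family is order-optimal if $\alpha>4^B$.*

**Remark 1.** Here is the intuition for the exponent 5. At the critical rate, wasted bits are never recovered, so over $n\approx\log(1/\Delta)$ rounds only about $1/n$ bits per round can be wasted. Cells can therefore overlap by only a $1/n$ fraction of their width. This requires estimates $n$ times more accurate and costs a factor $n^2$ in samples. Likewise, an alarm must use a rare word of about $\log_bn$ symbols. If one agent sends it alone, the sample count grows by $n^4$. The other agent usually notices and helps, but it fails to do so with probability about $1/n$. The alarm thus costs $n^3$ in expectation.

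**Remark 2.** The constants in Theorem 3 do not depend on $K$. For a worst-case colouring, the factor $R^C$ is at most $K^C$. For the random colouring, all its moments are bounded independently of $K$. The constants are not optimized, and they grow as $\rho$ approaches $\gamma$.

## 6 Conclusion

With exponentially sparse messages, order-optimal best-arm identification is possible exactly when each link carries more than a quarter of a bit per doubling of the sample count. Separate encoding needs at least half a bit. Three questions remain: (1) whether the critical exponent is 5 for every fixed $K$, (2) whether the factor $R^C$ can be removed by a deterministic algorithm, and (3) how separable algorithms behave at $\alpha=4^B$.

## Appendix: Proofs

Both algorithms satisfy $h_{s+1}\le h_s/2$ and $n_s\ge h_s^{-2}$. For two arms, let $s_0$ be the first stage with $h_s\le\Delta/4$. If $s\ge s_0$ and the two estimates are within $2h_s$ of each other, one of them errs by at least $\Delta/4$. Hoeffding's inequality gives
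$$\mathbb P\big(|\hat\mu_{1,s}-\hat\mu_{2,s}|\le2h_s\big)\le4e^{-n_s\Delta^2/8}\le4\exp(-4^{s-s_0})\qquad(s\ge s_0).\tag{2}$$

### Proof of Lemma 1

Step (d) reveals every $z_j$. If SDQ finishes at (c), the largest reply is $z^*-z^\circ\in\{0,1\}$, and the survivors are the agents whose reply is at least this number minus one.

If the survivor set has both colours, the largest red value and the largest blue value both lie in $\{z^*-1,z^*\}$. Their leading digits differ by at most one, so (b) succeeds. No reply in (c) equals 2, so (d) is not reached. ∎

### Proof of Lemma 2

By Lemma 1, the nested sets $S_s$ depend only on the rewards. If $R\ge r\ge2$, the smallest $S_s$ with at least $r$ elements is monochromatic under the initial colouring. Given the rewards this is a fixed set, so the probability is at most $2(\lceil K/2\rceil/K)^r\le2(2/3)^r$.

After a monochromatic set of size $k\ge2$ is recoloured, the next monochromatic set has size at most $\lceil k/2\rceil$. There are therefore at most $1+\lceil\log_2R\rceil$ such sets. ∎

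### Proof of Theorem 3

Since $\alpha=m^\rho$, $N=m^\ell$ and $\gamma>\rho$, we can choose $\ell\ge3$ with $\alpha^{\ell+6}\le(N/5)^\gamma$. Let $\mathcal E$ be the event that $|\hat\mu_{j,s}-\mu_j|\le h_s/2$ for all $j,s$. Hoeffding's inequality gives $\mathbb P(\mathcal E^c)\le\sum_s\delta/(2s^2)\le\delta$.

*Correctness.* On $\mathcal E$, we show by induction that $1\in S_{s-1}$ and that $\mu_1$ lies in the window at distance at least $Nh_s/5\ge12h_s$ from both ends. This holds for the first window $[-1/3,4/3]$.

In stage $s$, the largest estimate is within $h_s/2$ of $\mu_1$. Hence $z^*\in[2,N-2]$ and
$$\mu_1\in[\theta_s+(z^*-1)h_s,\ \theta_s+(z^*+2)h_s].$$
So $\mu_1$ is at distance at least $h_s=Nh_{s+1}/5$ from the ends of the next window. Also, $\hat\mu_{1,s}$ is within $h_s$ of the largest estimate, so arm 1 survives.

Whenever $z^*\in[2,N-2]$, no survivor's value was clipped, so the survivors' estimates differ by less than $2h_s$. On $\mathcal E$, arm $j$ is therefore removed by the first stage $s_j$ with $3h_{s_j}\le\Delta_j$. The algorithm returns arm 1.

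*Cost.* Let $i_s$ be the last round of stage $s$, and let $M\le2+\log_2R$ count the stages with a monochromatic survivor set. Let $l\le s$ be the latest stage that waited for samples, or $l=1$ if none did. By Lemma 1, on every run,
$$\alpha^{i_s}\le n_l\,\alpha^{(\ell+6)(s-l+1)+\ell M}\le CR^Cn_l\,(h_l/h_s)^\gamma\le CR^Ch_s^{-\gamma}\log(4Ks^2/\delta).\tag{3}$$
We have $h_{s_j}\ge c\Delta_j$ and $s_j\le C\log(4/\Delta_j)$. Arm 1 is sampled as often as the last arm removed. Summing (3) over the arms gives $\tau\le CR^CH_\gamma$ on $\mathcal E$, and Lemma 2 gives the conditional expectation.

For $K=2$, continuing past stage $s$ requires estimates within $2h_s$ of each other. Summing (3) against the tail bound (2) gives $\mathbb E\tau\le CH_\gamma$. ∎

### Proof of Theorem 4

Since $\sum_s\eta_s<\infty$, we have $m^{-s}\le h_s\le Cm^{-s}$. The pads cancel up to and including the first alarm stage $\sigma$, so $\sigma$ depends only on the rewards. If $\sigma>s$, the estimates of stage $s$ differ by at most $2h_s$. Thus (2) bounds $\mathbb P(\sigma>s)$.

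*Soundness.* With probability at least $1-\delta$, we have $|\hat\mu_{j,s}-\mu_j|\le e_s$ for all $j,s$. On this event the second alarm condition never holds. Both estimates then lie in the window at stage $\sigma$, by the enlargement in step 3. Let $d$ be their distance.

Group the cells into $b$ blocks by their digit $u$. Let $\psi$ fold the window onto the block containing cell $z_1$, reflecting at each block boundary. This map is 1-Lipschitz, fixes $\hat\mu_{1,\sigma}$, and preserves the digit $v$. Hence $\psi(\hat\mu_{2,\sigma})$ lies in $Z_\sigma$ and within $d$ of $\hat\mu_{1,\sigma}$. Both estimates are therefore within $2d$ of $Z_\sigma$.

The alarm now implies $d>\eta_\sigma h_\sigma/2=2e_\sigma$, so the estimates are ordered like the means. It also implies $z_1\ne z_2$, since otherwise both estimates would lie in $Z_\sigma$. Comparing $z_1$ with $z_2$ gives the correct arm.

*False polls.* Condition on the rewards, and let $N_0$ count the polls in stages before $\sigma$. The symbols in these stages are independent and uniform. A poll in stage $s$ requires $L_s$ zeros, sent since the previous poll, in one of $L_s+1$ patterns. Different polls involve disjoint symbols. So the probability of polls in all stages of a set $A$ is at most $\prod_{s\in A}p_s$, where $p_s=(L_s+1)b^{-L_s}$ is summable. Expanding $\alpha^{N_0}$ over subsets of the polls gives
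$$\mathbb E[\alpha^{N_0}\mid\text{rewards}]\le\prod_s\big(1+(\alpha-1)p_s\big)\le C.\tag{4}$$

*Delay of the alarm.* Condition also on the run through stage $\sigma$. Let the final poll occur in stage $\sigma+G$. Let the other agent become alarmed in stage $\sigma+J$, with $J=\infty$ if it never does.

Put $L=L_\sigma+10$. Since $L\le13\sigma$, we have $L_{\sigma+L}\le L_\sigma+1+2\log_214\le L$. After $g$ further stages, the agents have sent at least $g+(g-J)_+$ trailing zeros. Therefore
$$G\le\lceil(L+\min\{J,L\})/2\rceil\le L.\tag{5}$$

We claim that $\mathbb P(J>k)\le2^{23}b^{-k}$ for $k\le L$. While exactly one agent is alarmed, its pad makes the decoded cell uniform among $b$ distinct cells. Consider the tree of sequences of $k$ decoded cells under which the other agent stays unalarmed. Each sequence has probability at most $b^{-k}$. A node has at most two children. It has two only if that agent's estimate is within $\eta_sh_s$ of the common endpoint $\beta$ of the two cells.

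Suppose a path branches in stages $s<s'$. By symmetry, let $\beta$ be the left endpoint of $Z_s$. Since $\sum_{l\ge s}\eta_lh_l\le2\eta_sh_s$, the window of stage $s'$ begins at or to the right of $\beta-4\eta_sh_s$. By the second alarm condition, the estimate in stage $s'$ is at most $\beta+2\eta_sh_s$. It can be within $\eta_{s'}h_{s'}$ of an interior cell boundary only if $h_{s'}\le7\eta_sh_s$. Thus
$$m^{s'-s}\ge\frac1{7\eta_s}\ge m\sigma^{1+\varepsilon}\ge b^{L_\sigma},$$
and $s'-s\ge L_\sigma/2\ge L/22$. Every path branches at most 23 times, which proves the claim.

Using (5) and $\alpha=b^4$, the conditional expectation satisfies
$$\mathbb E\,\alpha^G\le C\sum_{k=0}^Lb^{-k}b^{2L+2k}\le Cb^{3L}\le C\sigma^{3+3\varepsilon}.\tag{6}$$

*Total cost.* Step 6 takes $O(\log L)$ rounds, which multiply the sample count by at most $C\sigma^\varepsilon$. Also, $n_s\le C\alpha^ss^{2+3\varepsilon}\log(1/\delta)$ and $\sigma+G\le14\sigma$. Counting rounds from the last stage that waited, as in (3),
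$$\tau\le C\alpha^{N_0+\sigma+G}\sigma^{2+4\varepsilon}\log(1/\delta).$$
By (6) and then (4), $\mathbb E[\tau\mid\text{rewards}]\le C\alpha^\sigma\sigma^{5+7\varepsilon}\log(1/\delta)$. Finally, apply (2) together with $\alpha^{s_0}\le C\Delta^{-2}$ and $s_0\le C\log(2/\Delta)$. ∎

### Proof of Lemma 5

Let $\xi$ denote the shared coins, including those of the learner. Pad each agent's messages with zeros after it is deactivated or the algorithm stops. Let $\Pi_i$ be the uplink transcript of the first $i$ rounds. It has at most $m^i$ values. Given $\xi$, call a transcript *live* if the learner has not stopped by its end. The agents' rewards and private coins are independent, so
$$\mathbb P_{x,y}(\Pi_i=\pi\mid\xi)=f_\pi(x)\,g_\pi(y).$$
Here $f_\pi,g_\pi\in[0,1]$ are the probabilities that each agent sends its part of $\pi$ when given the broadcasts determined by $\pi$.

The probability of stopping by round $i$ with a given answer is a polynomial in $(x,y)$. It is at most $1/4$ on one side of the diagonal, and hence on the diagonal. So $\mathbb P_{x,x}(T>i)\ge1/2$. By Cauchy–Schwarz,
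$$\sum_{\pi\text{ live}}\int f_\pi\int g_\pi\ \ge\sum_{\pi\text{ live}}\Big(\int f_\pi g_\pi\Big)^2\ge m^{-i}\Big(\int\mathbb P_{x,x}(T>i\mid\xi)\,dx\Big)^2 .$$
Average over $\xi$ and apply Jensen's inequality.

For a separable algorithm, index the sum by the $b^i$ strings that agent 1 could send if it were never deactivated. Let $f(x)$ be the probability of the string, and $g(y)$ the probability of $T>i$ given that string. The same calculation applies. ∎

### Proof of Lemma 6

For any $\alpha$, integrating (1) gives, for $i\le n$ and $r>0$,
$$\iint_{|x-y|\ge r}\mathbb P_{x,y}(T>i)\le\frac{2F}{r\alpha^i},\qquad\iint\mathbb P_{x,y}(T>i)\le4\sqrt F\,\alpha^{-i/2}.\tag{7}$$
The second bound follows from the first with $r=\sqrt F\alpha^{-i/2}$.

Now let $\alpha=m^2$. We may assume $F\le n^5$. Let $X$ be uniform on $[0,1]$, run the algorithm on $(X,X)$, and write $p_\pi=f_\pi g_\pi$.

*Step 1: the transcript is nearly determined by $X$ and $\xi$.* For $i\le n$, we claim that
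$$\mathbb P\big(T>i,\ p_{\Pi_i}(X)<n^{-13}\big)\le5n^{-2}.\tag{8}$$
Transcripts with $\int p_\pi<n^{-2}m^{-i}$ contribute at most $n^{-2}$. The others contribute at most
$$n^2m^i\,\mathbb E_\xi\sum_{\pi\text{ live}}\iint p_\pi(x)\,\mathbf 1\{p_\pi(x)<n^{-13}\}\,p_\pi(y)\,dx\,dy .$$
Put $r=n^9m^{-i}$. For $|x-y|\ge r$, use $p_\pi(x)p_\pi(y)\le f_\pi(x)g_\pi(y)$ and (7). For $|x-y|<r$, use $\sum_\pi p_\pi(y)=1$. The result is at most $n^2m^i\big(2F/(r\alpha^i)+2rn^{-13}\big)\le4n^{-2}$, proving (8).

Call a round a *surprise* if its message pair had probability at most $1/2$ given $X$, $\xi$ and the earlier messages. Each surprise multiplies $p_{\Pi_i}(X)$ by at most $1/2$, and none occurs after round $T$. By (8) and a union bound, with probability at least $1-5/n$ the first $n$ rounds contain at most $13\log_2n+1$ surprises. Their expected number is therefore $O(\log n)$.

*Step 2: the transcript is insensitive to $X$.* Define
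$$V_i(x)=\mathbb E_\xi\sum_{\pi\text{ of length }i}|p_\pi'(x)| .$$
Let $W_i$ be the derivative in $x$ of the log-likelihood of the first $\alpha^i$ rewards of both arms, with $W_0=0$. Then $p'_\pi(x)=\mathbb E_{x,x}[W_i\mathbf 1\{\Pi_i=\pi\}\mid\xi]$. For $i\ge1$, $W_i$ is a sum of $2\alpha^i$ independent centred terms bounded by 2. Hoeffding's inequality gives
$$\mathbb E|W_i|\le Cm^i,\qquad\mathbb E\big[|W_i|;\,|W_i|>m^i\log n\big]\le Cm^i/n .$$

Put $i'=\max\{0,i-\lceil\log_2n\rceil\}$. Given $x$ and $\xi$, extend $\Pi_{i'}$ to a transcript $\hat\Pi_i$ by choosing a most likely message pair in each round. Then $\hat\Pi_i=\Pi_i$ unless there is a surprise in $(i',i]$. Moreover, $W_i-W_{i'}$ is centred and independent of $(\xi,\hat\Pi_i)$. Replacing $\Pi_i$ by $\hat\Pi_i$ in the formula for $p'_\pi$ gives
$$\begin{aligned}V_i(x)&\le\mathbb E|W_{i'}|+2\,\mathbb E\big[|W_i|;\,\hat\Pi_i\ne\Pi_i\big]\\&\le Cm^i\Big(\frac1n+\log n\cdot\mathbb P_{x,x}\big(\text{surprise in }(i',i]\big)\Big).\end{aligned}$$
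Each round lies in $O(\log n)$ of these intervals. By Step 1,
$$\sum_{i\le n}m^{-i}\int V_i=O(\log^3n).\tag{9}$$

*Step 3: a coupling in which the transcript is locally constant.* Given $\xi$ and a past transcript $\pi$, the next two messages are independent. Their laws are given by the ratios $f_{\pi'}(x)/f_\pi(x)$ and $g_{\pi'}(y)/g_\pi(y)$ over one-round extensions $\pi'$. If a denominator vanishes, let that agent send 0.

Generate each message by the inverse distribution function, using one independent uniform variable per agent and round. Use the same variables for all instances. Let $\omega$ consist of these variables and $\xi$. Given $\omega$, the transcript $\Pi_i(x,y)$ is deterministic, and for each $(x,y)$ it has the correct law. The set $\{(x,y):\Pi_i(x,y)=\pi\}$ is a rectangle $A_\pi\times A'_\pi$. Put $D_\pi=A_\pi\cap A'_\pi$, and let $|D_\pi|$ be its Lebesgue measure.

Let $q_x(\cdot\mid\pi)$ be the law of the next message pair on $(x,x)$. Suppose the runs on $(x,x)$ and $(x',x')$ have both produced $\pi$. They separate in the next round with probability at most $2b\|q_x(\cdot\mid\pi)-q_{x'}(\cdot\mid\pi)\|_1$. By the triangle inequality,
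$$\sum_{\pi\text{ of length }l-1}p_\pi(x)\,\|q_x(\cdot\mid\pi)-q_{x'}(\cdot\mid\pi)\|_1\le2\sum_{\pi\text{ of length }l}|p_\pi(x)-p_\pi(x')| .$$
Hence, for $x<x'$,
$$\mathbb P\big(\Pi_i(x,x)\ne\Pi_i(x',x')\big)\le4b\sum_{l\le i}\int_x^{x'}V_l.\tag{10}$$

Let $\lambda=n/\log^4n$ and $r_i=\lambda m^{-i}$. Call $x$ *flat at level $i$* if $\Pi_i(y,y)=\Pi_i(x,x)$ for almost every $y$ in $I=[0,1]\cap(x-r_i,x+r_i)$. Take $x$ together with finitely many independent uniform points of $I$, and apply (10) to consecutive points. Letting their number tend to infinity shows that $x$ fails to be flat with probability at most $4b\sum_{l\le i}\int_IV_l$. Integrating over $x$ and using (9),
$$\sum_{i\le n}\mathbb P(X\text{ is not flat at level }i)\le8b\sum_{i\le n}r_i\sum_{l\le i}\int V_l=O(\lambda\log^3n)=o(n).\tag{11}$$

*Step 4: nearly all short continuations are in use.* Let $k=\lfloor\log_b(n/\log^3n)\rfloor$. A $k$-round extension $\pi'$ of a live transcript $\pi$ is *good* if it is live and $|D_{\pi'}|\ge\frac12m^{-k}|D_\pi|$. Call $\pi$ *full* if at most $b^k/4$ of its $m^k$ extensions are not good. We claim that
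$$\sum_{i\le n-k}\mathbb P(T>i,\ \Pi_i\text{ is not full})=o(n).\tag{12}$$

Given $\omega$, the sets $D_\pi$ form nested partitions of $[0,1]$. For this step only, modify them after stopping: in every later round, split a stopped set into $m$ parts of equal measure, indexed by the message pairs. Let $Y_i$ be $m^i$ times the measure of the level-$i$ set containing $X$. Then $Y_0=1$, $Y_{i+1}\le mY_i$, and $Y_i$ is constant for $i\ge T$. Since $D_\pi\times D_\pi\subseteq A_\pi\times A'_\pi$, (7) gives
$$\mathbb E[Y_i;\,T>i]=m^i\,\mathbb E\sum_{\pi\text{ live}}|D_\pi|^2\le4\sqrt F .$$
So $\mathbb EY_n\le m\sum_{i<n}\mathbb E[Y_i;\,T>i]\le4mn\sqrt F$, and $\mathbb E\log Y_n=O(\log n)$.

Condition on $\omega$ and on the level-$i$ set $D$ containing $X$. For each of its $m^k$ descendants $D'$ at level $i+k$, put $z=m^k|D'|/|D|$. The conditional expectation of $\log(Y_{i+k}/Y_i)$ is
$$m^{-k}\sum_{D'}\varphi(z),\qquad\text{where }\varphi(z)=z\log z-z+1\ge0 .$$
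The same identity for one round shows that $\mathbb E\log Y_i$ is nondecreasing. Therefore
$$\sum_{i\le n-k}\Big(\mathbb E\log\frac{Y_{i+k}}{Y_i}+\mathbb P(i<T\le i+k)\Big)\le k\,\mathbb E\log Y_n+k=O(\log^2n).\tag{13}$$

Suppose $\Pi_i$ is live but not full, and consider an extension that is not good. If $z<1/2$, then $\varphi(z)\ge1/8$. Otherwise it has stopped, and it contributes at least $m^{-k}/2$ to the conditional probability of $T\le i+k$. The conditional value of the $i$th summand in (13) is thus at least $(b^k/4)\,m^{-k}/8=b^{-k}/32$. So the left side of (12) is $O(b^k\log^2n)=o(n)$.

*Step 5: many well-separated instances stop late.* By Lemma 5, (11) and (12), there is an $i\in[n/2,n-k]$ such that, with probability at least $1/4$, the transcript $\pi=\Pi_i(X,X)$ is live and full and $X$ is flat at level $i+1$. Fix such an $\omega$ and $X=x$, and put $r=r_{i+1}\le1$. Flatness gives $|D_\pi|\ge r$.

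Exactly $b^k$ of the $k$-round extensions $\pi'$ have $x\in A_{\pi'}$, one for each message sequence of agent 2. At most half of them begin with $\Pi_{i+1}(x,x)$. So at least $b^k/4$ of them are good and do not begin with it. Their disjoint sets $D_{\pi'}$ have total measure at least $b^{-k}r/8$.

For $y$ in such a set, the run on $(x,y)$ produces $\pi'$, so it has $T>i+k$. Also $\Pi_{i+1}(y,y)\ne\Pi_{i+1}(x,x)$, so by flatness $|x-y|\ge r$ for almost all these $y$. Averaging over $(\omega,X)$ and applying (7),
$$\frac{b^{-k}r}{32}\le\iint_{|x-y|\ge r}\mathbb P_{x,y}(T>i+k)\le\frac{2F}{r\alpha^{i+k}} .$$
Since $r^2=\lambda^2\alpha^{-i-1}$ and $\alpha=b^4$, we conclude that
$$F\ge\frac{\lambda^2b^{3k}}{64\alpha}\ge\frac{c\,n^5}{\log^{17}n}.$$
∎

### Proof of Theorem 7

For part 1, Markov's inequality gives $\mathbb P_{x,y}(T>i)\le\min\{1,\ O(|x-y|^{-\gamma}\alpha^{-i})\}$. The integral of the right side is $O(\alpha^{-i/\gamma})$. Letting $i\to\infty$ in Lemma 5 gives $\alpha^{1/\gamma}\le m$, and $\alpha^{1/\gamma}\le b$ in the separable case.

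For part 2, we may assume $\kappa\ge0$. If $|x-y|\ge\alpha^{-n/2}$, Markov's inequality gives (1) with $F=O(n^\kappa)$. For smaller $|x-y|$, (1) is trivial once $F\ge1$. Lemma 6 forces $\kappa\ge5$. ∎

### Proof of Theorem 8

For $\alpha<16^B$, apply Theorem 3 with $\gamma=2$ and $R\le K$.

Conversely, take the member of an order-optimal family with $K=2$ and $\delta=\alpha^{-n}$. There is an $A\ge1$, independent of $n$, such that whenever $|x-y|\ge\alpha^{-n/2}$, we have $\tau\le An/(x-y)^2$ with probability at least $1-\alpha^{-n}$.

This implies (1) with $F=An$. Indeed, (1) is trivial if $(x-y)^2\alpha^i\le F$. Otherwise,
$$\mathbb P_{x,y}(T>i)\le\alpha^{-n}\le\frac{F}{(x-y)^2\alpha^i}.$$

For $\alpha=16^B$, this contradicts Lemma 6 when $n$ is large. For $\alpha>16^B$, Lemma 5 and (7) give $\frac14m^{-n}\le4\sqrt{An}\,\alpha^{-n/2}$, which fails for large $n$. For separable families, the same inequality holds with $b$ in place of $m$, and it fails whenever $\alpha>4^B$. ∎
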